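# Distributed economic dispatch under heterogeneous computation and communication delays: The exact dimension-free rate and a separation principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast economic dispatch can be solved when each generator needs its own time to evaluate its incremental cost and each link has its own delay. The costs are smooth and strongly convex, the delays are constant and known, evaluations may overlap, and the directed graph is strongly connected. The best linear convergence factor that holds in every output dimension is the feasibility threshold $q^\star$ of an explicit finite semidefinite program. Every factor above $q^\star$ is achieved, with exact power balance at all times, by local predictors connected through a linear filter. No smaller factor than $q^\star$ is achieved by a linear-span algorithm, or by any randomized algorithm whose queries are bounded in number and size independently of the dimension. A variant of the program gives the exact factor of linear-span algorithms on quadratic costs. Without link delays, $q^\star$ solves a scalar equation, and capacity constraints can be added without slowing convergence.

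**Keywords:** Economic dispatch; Heterogeneous time-delay; Predictive control; Optimal convergence rate; Separation principle

## 1. Introduction

In the economic dispatch (ED) problem, generators share a demand at the least total cost. Distributed algorithms that exchange incremental costs can keep supply and demand balanced throughout the iteration (Cherukuri & Cortés, 2015; Xiao & Boyd, 2006). Their speed is limited by the time that generators take to compute and links take to deliver, and both vary across a grid.

Earlier work on delays falls into two groups. The first proves convergence of particular algorithms (Doostmohammadian & Pequito, 2026; Even et al., 2021). Our starting point is Chen et al. (2021), who give each generator a state predictor and establish convergence under heterogeneous computation delays. They identify the coupling between prediction and optimization as a basic difficulty, because nonlinear systems generally have no separation principle.

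The second group concerns complexity. For one function with condition number $\kappa$ and one delay $\tau$, Arjevani et al. (2020) prove that order $\tau\sqrt\kappa\log(1/\epsilon)$ steps are necessary. Gürbüzbalaban et al. (2026) match this up to logarithms with a method that never idles. On networks, Scaman et al. (2017) and Kovalev et al. (2020) obtain the optimal order for the worst graph with a given spectral gap. Tyurin and Richtárik (2024) obtain near-optimal time complexities for stochastic problems with heterogeneous times.

Exact rates are known for a single undelayed function. The factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for quadratics (Nemirovski & Yudin, 1983) and $1-1/\sqrt\kappa$ in general (Drori & Taylor, 2022; Van Scoy et al., 2018). Scherer and Ebenbauer (2021) optimize centralized methods, including delayed ones, within a class of stability certificates.

These results leave open the best possible rate on a given network with given delays and curvatures. They also leave open whether anything is lost by handling delays with local predictors. We answer both questions.

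- We construct a local predictor that turns any delayed, nonlinear cost into a contraction. The network then only has to run a linear filter that does not depend on the cost functions (Theorem 1).
- We prove that this separated architecture is rate-optimal on every strongly connected digraph, and we express the optimal factor by a finite semidefinite program (Theorem 2). The lower bound holds for linear-span algorithms. For general costs it extends to randomized algorithms with arbitrary messages and bounded queries (Theorem 3).
- We solve the program when the links have no delay (Corollary 1). The answer contains both exact rates quoted above.

The results cover any linear coupling of the outputs, including consensus optimization. The rates are worst-case over the output dimension, as in Scaman et al. (2017), so the lower bounds do not apply to scalar outputs. Delays are constant and known, evaluations may overlap, and bandwidth is unrestricted. Privacy is not considered.

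Sections 2 and 3 give the preliminaries and the model. Section 4 develops the scheme, and Section 5 proves its optimality. Section 6 derives closed-form rates, and Section 7 concludes.

## 2. Mathematical preliminaries

Hilbert spaces are real, and $r^*$ is the adjoint of a linear map $r$. A map is nonexpansive if it is 1-Lipschitz. For a Euclidean space $X$, $\ell^2(X)$ consists of the square-summable sequences $y(1),y(2),\dots$ in $X$. We use three standard facts.

1. If $F$ is convex and $\nabla F$ is nonexpansive, then (Nesterov, 2004, Theorem 2.1.5)
$$F(y')\ge F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac12\|\nabla F(y')-\nabla F(y)\|^2. \tag{1}$$
2. If $J(h,G)$ is convex in $h$ on a convex set, and affine and continuous in $G$ on a compact convex set, then $\inf_h\max_GJ=\max_G\inf_hJ$ (Fan, 1953).
3. Let $R(l)=R(-l)^T$, $l\in\mathbb Z$, be real matrices. All block Toeplitz matrices $[R(t-s)]$ are positive semidefinite if and only if $R(l)=r^*U^lr$ for some linear map $r$ and orthogonal operator $U$. For summable sequences, this is equivalent to $\sum_lR(l)e^{-\mathrm il\omega}\succeq0$ for all $\omega$ (Rozanov, 1967).

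The generators, also called agents, are the nodes $1,\dots,N$ of a digraph $\mathcal G$, where $N\ge2$. Each link has a nonnegative integer delay.

**Assumption 1.** The digraph $\mathcal G$ is strongly connected.

Let $d_{ij}$ be the least total delay of a path from $i$ to $j$, with $d_{ii}=0$, and let $D=\max d_{ij}$. We write $(i,s)\preceq(j,t)$ if $s+d_{ij}\le t$. This relation is transitive.

## 3. Problem formulation

The output $P_i$ of generator $i$ lies in a Hilbert space $\mathcal H$; for example, it may be a schedule over many periods. Outputs are measured from a balanced initial schedule. We consider
$$\min_P\ f(P)=\sum_{i=1}^Nf_i(P_i)\qquad\text{s.t.}\quad P\in\mathcal U\otimes\mathcal H, \tag{2}$$
where $\mathcal U\ne\{0\}$ is a subspace of $\mathbb R^N$. The ED problem has $\mathcal U=\mathbf 1^\perp$, that is, $\sum_iP_i=0$. Consensus optimization has $\mathcal U=\operatorname{span}\{\mathbf 1\}$.

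Each $f_i$ is $\mu_i$-strongly convex with $L_i$-Lipschitz gradient, where $0<\mu_i<L_i$. Chen et al. (2021) assume such bounds for their barrier-penalized costs. An agent is *general* if nothing more is assumed, and *quadratic* if its cost is known to be quadratic. We denote the solution by $P^\star$ and put $\Delta^2=\|P^\star\|^2+\|\nabla f(P^\star)\|^2$.

**Definition 1 (Algorithms).** At each time $K=0,1,\dots$, agent $i$ announces an output $P_i(K)$ and may query $f_i$ and $\nabla f_i$ at finitely many points. The answers arrive at time $K+\tau_i$, where $\tau_i\ge1$ is an integer. Whatever agent $i$ holds at time $s$ may be used by agent $j$ at time $t$ if $(i,s)\preceq(j,t)$. All agents know $\mathcal U$ and the numbers $\mu_i,L_i,\tau_i,d_{ij}$. An algorithm is *linear-span* if every query and output of an agent lies in the span of the gradients that can have reached it.

It is convenient to replace $\nabla f_i$ by
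$$C_i(P_i)=\frac{(L_i+\mu_i)P_i-2\nabla f_i(P_i)}{L_i-\mu_i}. \tag{3}$$
The curvature bounds hold exactly when the gradient map $C_i$ is nonexpansive.

Let $\Pi$ be the orthogonal projector onto $\mathcal U$. Let $x_i$ and $g_i$ be the $i$th columns of $\Pi$ and $I-\Pi$, and put
$$c_i=\frac{(L_i+\mu_i)x_i-2g_i}{L_i-\mu_i}.$$
Optimality means that $P\in\mathcal U\otimes\mathcal H$ and $\nabla f(P)\in\mathcal U^\perp\otimes\mathcal H$. Hence $P^\star$ is optimal if and only if some linear map $\xi:\mathbb R^N\to\mathcal H$ satisfies
$$P_i^\star=\xi x_i,\qquad C_i(P_i^\star)=\xi c_i,\qquad i=1,\dots,N. \tag{4}$$

## 4. The predictive control scheme

Fix a target factor $q\in(0,1)$ and define
$$\theta_i=q^{\tau_i},\qquad \bar k_i=\begin{cases}\theta_i^2/(2-\theta_i^2),&i\text{ general},\\ \theta_i,&i\text{ quadratic}.\end{cases} \tag{5}$$
Agent $i$ has a gain $k_i$ with $|k_i|\le\bar k_i$. Put $\nu_i=|k_i|$ for a general agent and $\nu_i=0$ for a quadratic one. Its predictor maps an input $u_i$ to an output $v_i$ by
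$$\begin{aligned}(1+\nu_i)\hat P_i(K)&=u_i(K)+\nu_i\hat P_i(K-\tau_i)+k_iz_i(K-\tau_i),\\ z_i(K)&=C_i(\hat P_i(K)),\\ v_i(K)&=(1+\nu_i)z_i(K)-\nu_iz_i(K-\tau_i)-k_i\hat P_i(K-\tau_i).\end{aligned} \tag{6}$$
All signals vanish for $K<0$. The gradient is queried at the predicted point $\hat P_i(K)$, so $v_i(K)$ is ready at time $K+\tau_i$.

Let $a_i=x_i-k_ic_i$ and $b_i=c_i-k_ix_i$. The $b_i$ form a basis of $\mathbb R^N$. Indeed, suppose that $\zeta$ is orthogonal to all of them. Then each $g_i^T\zeta$ equals $x_i^T\zeta$ times a positive number. Since $\sum_i(g_i^T\zeta)(x_i^T\zeta)=0$, we obtain $\zeta=0$.

We can therefore write $a_j=\sum_iS_{ji}b_i$ and $x_j=\sum_iT_{ji}b_i$, and the columns of $T$ lie in $\mathcal U$. Each $v_i$ is relayed along shortest paths, and agent $j$ computes
$$u_j(K)=\sum_i\sum_lh_{ji}(l)\,v_i(K-l),\qquad P_j(K)=\sum_iT_{ji}\,v_i(K-\tau_i-D). \tag{7}$$
The real filter $h$ is *admissible* if it has finite support, $h_{ji}(l)=0$ for $l<\tau_i+d_{ij}$, and $\sum_lh_{ji}(l)=S_{ji}$. In that case (6)–(7) is a linear-span algorithm with one query per agent and step, and $P(K)\in\mathcal U\otimes\mathcal H$ for all $K$.

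By (4), the system has the equilibrium $\hat P_i=P_i^\star$, $z_i=C_i(P_i^\star)$, $u_i=\xi a_i$, $v_i=\xi b_i$. A tilde denotes deviation from it. The next lemma shows that each predictor is a contraction at rate $q$.

**Lemma 1.** *For any input $u_i$, there are numbers $0\le\Psi_i(K)\le8\|\hat P_i(K)-P_i^\star\|^2$ such that*
$$\|\tilde v_i(K)\|^2+\Psi_i(K)\le\|\tilde u_i(K)\|^2+\theta_i^2\Psi_i(K-\tau_i),\qquad K\ge\tau_i. \tag{8}$$

**Proof.** Drop the index $i$, put $y=\hat P(K)-P^\star$, and let a prime denote time $K-\tau$.

For a quadratic agent, $\tilde z=Ay$ with $A$ a self-adjoint contraction. Thus $\tilde u=y-kAy'$ and $\tilde v=Ay-ky'$. With $\Psi=\|y\|^2-\|Ay\|^2$ we obtain $\|\tilde u\|^2-\|\tilde v\|^2=\Psi-k^2\Psi'$, and $k^2\le\theta^2$.

For a general agent, write $k=\varsigma|k|$ with $\varsigma=\pm1$, and put
$$m=\tfrac12(y+\varsigma\tilde z),\qquad n=\tfrac12(y-\varsigma\tilde z),\qquad\gamma=\frac{2|k|}{1+|k|}\le\theta^2.$$
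Then $\tilde u=(1+|k|)(y-\gamma m')$ and $\varsigma\tilde v=(1+|k|)(\varsigma\tilde z-\gamma m')$. Therefore
$$\|\tilde u\|^2-\|\tilde v\|^2=4(1+|k|)^2\langle n,m-\gamma m'\rangle.$$
Now $n=\nabla F(y)$ for a convex $F$ with nonexpansive gradient, $F(0)=0$ and $\nabla F(0)=0$. With $\psi=F(y)-\|n\|^2/2$, inequality (1) reads $\langle n,m-m'\rangle\ge\psi-\psi'$. Taking either point to be zero gives $0\le\psi\le\langle n,m\rangle$. Hence $\langle n,m-\gamma m'\rangle\ge\psi-\gamma\psi'$, and (8) holds with $\Psi=4(1+|k|)^2\psi$. □

**Theorem 1.** *Let Assumption 1 hold and let $h$ be admissible. Suppose that, for some weights $w_i>0$,*
$$\max_\omega\|H(\omega)\|<1,\qquad H_{ji}(\omega)=\sqrt{w_j/w_i}\,\sum_lh_{ji}(l)\,(qe^{\mathrm i\omega})^{-l}. \tag{9}$$
*Then the scheme (6)–(7) satisfies*
$$\sum_{K\ge0}q^{-2K}\|P(K)-P^\star\|^2\le\overline M\Delta^2,$$
*where $\overline M$ depends neither on the costs nor on $\mathcal H$.*

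**Proof.** For a horizon $K_1$, let $\mathcal E_u=\sum_iw_i\sum_{K=0}^{K_1}q^{-2K}\|\tilde u_i(K)\|^2$, and define $\mathcal E_v$ in the same way. Because each $C_i$ is nonexpansive, all deviations are $O(\Delta)$ over any fixed number of initial steps.

Multiplying (8) by $w_iq^{-2K}$ and summing gives $\mathcal E_v\le\mathcal E_u+O(\Delta^2)$. Admissibility gives $\tilde u_j(K)=\sum_{i,l}h_{ji}(l)\tilde v_i(K-l)$. By causality and Parseval's identity,
$$\mathcal E_u^{1/2}\le\max_\omega\|H(\omega)\|\,\mathcal E_v^{1/2}+O(\Delta).$$
Hence $\mathcal E_v=O(\Delta^2)$ uniformly in $K_1$. Finally, $P_j(K)-P_j^\star=\sum_iT_{ji}\tilde v_i(K-\tau_i-D)$. □

**Remark 1.** The pair $(u_i,v_i)$ plays the role of the wave variables of Anderson and Spong (1989). The inequality used for general agents is the weighted off-by-one constraint of Lessard et al. (2016), applied at lag $\tau_i$.

## 5. Optimality of the scheme

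Condition (9) is a small-gain test, and one might expect it to be conservative. We show that whenever no design passes it, there are costs on which no algorithm does better.

**Definition 2 (Certificate).** A certificate at $q$ is a family of real $N\times N$ matrices $R_{ij}(l)$, $l\in\mathbb Z$, with the following properties. Here $\Gamma_j=R_{jj}(0)$, and $R(l)=[R_{ij}(l)]$ is the associated block matrix.
$$R(-l)=R(l)^T,\qquad R_{ij}(l)=q^l\,\Gamma_j\quad\text{for }l\ge d_{ij}, \tag{10a}$$
$$\sum_lR(l)e^{-\mathrm il\omega}\succeq0\quad\text{for all }\omega,\qquad\sum_j\operatorname{tr}\Gamma_j=1, \tag{10b}$$
$$Q_j(k):=\|\Gamma_j^{1/2}(x_j-kc_j)\|^2-\theta_j^2\|\Gamma_j^{1/2}(c_j-kx_j)\|^2\ge0\quad\text{for }|k|\le\bar k_j. \tag{10c}$$

For fixed $q$, this is a finite semidefinite program. The only unknowns are the $\Gamma_j$ and the $R(l)$ with $|l|<D$. After multiplication by $|1-qe^{\mathrm i\omega}|^2$, the series in (10b) becomes a trigonometric polynomial of degree at most $D$. Its positivity is a linear matrix inequality of order $N^2(D+1)$ (Dumitrescu, 2007). Condition (10c) asks a quadratic polynomial to be nonnegative on an interval, which is a linear matrix inequality of order two.

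By Fact 3 of Section 2, write $R_{ij}(l)=r_i^*U^lr_j$ and put $r_j(t)=q^tU^tr_j$. Then (10a) says that
$$r_i(s)^*r_j(t)=r_j(t)^*r_j(t)=q^{2t}\Gamma_j\qquad\text{whenever }(i,s)\preceq(j,t). \tag{11}$$
One may think of $r_j(t)$ as the part of the solution that agent $j$ has not yet learned at time $t$.

We first show that (10c) allows a single cost to hide this part. Define $\bar c_i=(1+\theta_i\bar k_i)/(\theta_i+\bar k_i)>1$. Dropping the index, expansion gives, for any vectors $x$ and $c$,
$$\|x-\bar kc\|^2-\theta^2\|c-\bar kx\|^2=2\theta(1-\bar k^2)\langle\bar cx-c,x\rangle-(\theta^2-\bar k^2)\|\bar cx-c\|^2. \tag{12}$$
Note that $\bar k\le\theta$.

**Lemma 2.** *Fix an agent and drop its index. Let $x,c$ be vectors in a Euclidean space $X$ such that*
$$Q(k):=\|x-kc\|^2-\theta^2\|c-kx\|^2\ge0\qquad\text{for }|k|\le\bar k.$$
*Then there is a function $\varphi$ on $\ell^2(X)$ with nonexpansive gradient and $\nabla\varphi(0)=0$ such that, for all $t\ge0$,*
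$$y(\sigma)=q^\sigma x\ \text{ for all }\sigma>t\quad\Longrightarrow\quad\nabla\varphi(y)(\sigma)=q^\sigma c\ \text{ for all }\sigma>t+\tau. \tag{13}$$
*For a quadratic agent, $\varphi$ can be chosen quadratic.*

**Proof.** Call a pair $(x,c)$ realizable if such a $\varphi$ exists. This depends only on the Gram matrix of the pair, because we may restrict $\varphi$ to sequences in $\operatorname{span}\{x,c\}$ and extend it by entrywise projection. Scaling and direct sums show that the realizable Gram matrices form a convex cone. We exhibit two families that generate all the required matrices.

*First family.* For $|k_0|<1$, take $x=(\theta,k_0)$ and $c=(\theta k_0,1)$. The function $\varphi(y)=\sum_\sigma y_1(\sigma)y_2(\sigma+\tau)$ satisfies (13). The Gram matrix $W_{k_0}$ is positive definite, and its polynomial is $Q(k)=(1-\theta^4)(k-k_0)^2$.

*Second family.* Take the scalars $x=1$ and $c=\bar c$. For a quadratic agent, $\bar c=(\theta+\theta^{-1})/2$, and $\varphi(y)=\frac12\sum_\sigma y(\sigma)y(\sigma+\tau)$ works.

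For a general agent, put
$$\alpha=\frac{(1-\theta)^2}{\theta(2-\theta)},\qquad\beta=\frac{1-\theta}{2-\theta}.$$
Then $\bar c=1+2\alpha$ and $\beta(1-\beta)=\theta^2(\alpha+\beta)(1+\alpha)$. For $s\ge0$, define $p^s\in\ell^2(\mathbb R)$ by
$$p^s(\sigma)=\begin{cases}0,&\sigma\le s,\\ \beta q^\sigma,&s<\sigma\le s+\tau,\\ -\alpha q^\sigma,&\sigma>s+\tau.\end{cases}$$
The closed convex hull $\mathcal P$ of these vectors contains $0$. The map $y\mapsto y-2\operatorname{proj}_{\mathcal P}(y)$ is a nonexpansive gradient, and we take it as $\nabla\varphi$.

Let $y(\sigma)=q^\sigma$ for $\sigma>t$, and let $\bar p$ be the projection of $y$ onto $\operatorname{conv}\{p^0,\dots,p^t\}$. For $s\ge t$, the vector $p^s-p^{s+1}$ has just two nonzero entries: $\beta q^{s+1}$ at $s+1$, and $-(\alpha+\beta)\theta q^{s+1}$ at $s+1+\tau$. Consequently, for every $s'\le t$,
$$\langle y-p^{s'},p^s-p^{s+1}\rangle\ge q^{2s+2}\big[\beta(1-\beta)-\theta^2(\alpha+\beta)(1+\alpha)\big]=0.$$
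Averaging over $s'$ shows that $\langle y-\bar p,p^s\rangle$ is nonincreasing for $s\ge t$. Hence $\langle y-\bar p,p^s-\bar p\rangle\le0$ for all $s$, so $\bar p=\operatorname{proj}_{\mathcal P}(y)$. Since $\bar p(\sigma)=-\alpha q^\sigma$ for $\sigma>t+\tau$, property (13) follows.

For either type of agent, multiplying $\varphi$ by a number in $[-1,1]$ now realizes every scalar pair with $|c|\le\bar c|x|$.

*Decomposition.* From the given Gram matrix, subtract the largest multiple of the Gram matrix of the scalar pair $(1,0)$ that preserves semidefiniteness and the hypothesis on $Q$. Call the remainder $W$, and let $Q$ now denote its polynomial. Either $W$ is singular, or $Q(k_0)=0$ for some $|k_0|\le\bar k$.

If $W$ is singular, it comes from a scalar pair $(x,c)$. Identity (12), applied to $(x,\pm c)$, gives $|cx|\le\bar cx^2$. Also, $Q(0)\ge0$ forces $c=0$ when $x=0$. So $W$ is realizable.

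Suppose instead that $Q(k_0)=0$. If $|k_0|<\bar k$, then $Q'(k_0)=0$, and $W$ is a nonnegative multiple of $W_{k_0}$, because the polynomial determines the Gram matrix linearly. Otherwise, by symmetry, $k_0=\bar k$ and $Q'(\bar k)\le0$. Let $W_+$ be the Gram matrix of $(1,\bar c)$. Its polynomial vanishes at $\bar k$, with derivative $-2\theta(\bar c-\bar k)(\bar c-\theta)<0$. Thus $W=t_1W_++t_2W_{\bar k}$ with $t_1\ge0$. Since $W\succeq0$, $W_+$ is singular and $W_{\bar k}\succ0$, we also have $t_2\ge0$. □

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, and let $q^\star$ be the supremum of the $q\in(0,1)$ at which a certificate exists. Then $0<q^\star<1$, and the following statements hold.*

*(i) For every $q\in(q^\star,1)$, there are gains $|k_i|\le\bar k_i$, weights $w_i>0$ and an admissible filter satisfying (9). The predictive scheme therefore converges with factor $q$ for all costs in the given classes.*

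*(ii) For every $q\in(0,q^\star)$, there are costs in the given classes, on a separable Hilbert space, and a constant $\underline M>0$ such that every linear-span algorithm satisfies $\|P(K)-P^\star\|\ge\underline Mq^K$ for all $K\ge0$.*

**Proof.** Steps 1 and 2 prove (i), assuming that there is no certificate at $q$. Step 3 proves (ii).

*Step 1: Choice of gains and weights.* Let $\mathcal B$ be the set of tuples $(\Gamma_1,\dots,\Gamma_N)$ that arise from (10a)–(10b). It is convex. It is compact, because the finitely many free entries are bounded by the Cauchy–Schwarz inequality. It is nonempty, as $R_{ij}(l)=q^{|l|}I/N^2$ shows.

Every point of $\mathcal B$ violates (10c). The minimax theorem thus gives finitely supported nonnegative measures $\pi_j$ on $[-\bar k_j,\bar k_j]$ with $\sum_j\int Q_j\,d\pi_j<0$ on $\mathcal B$. By compactness, we may add a little mass so that no $\pi_j$ is zero.

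Each $\pi_j$ can be replaced by a point mass. Write $Q_j(k)=A_0+A_1k+A_2k^2$, and note that
$$A_0+A_2=(1-\theta_j^2)(x_j^T\Gamma_jx_j+c_j^T\Gamma_jc_j)\ge0.$$
The moments $n_0,n_1,n_2$ of $\pi_j$ satisfy $n_1^2\le n_0n_2$ and $n_2\le\bar k_j^2n_0$. Choose $t\in[0,n_2]$ with $(n_0-t)(n_2-t)=n_1^2$, and put $w_j=n_0-t>0$ and $k_j=n_1/w_j$. Then
$$k_j^2=\frac{n_2-t}{n_0-t}\le\bar k_j^2,\qquad\int Q_j\,d\pi_j=w_jQ_j(k_j)+t(A_0+A_2).$$
Consequently,
$$\sum_jw_jQ_j(k_j)<0\qquad\text{on }\mathcal B. \tag{14}$$

*Step 2: Existence of the filter.* Suppose that, with these gains and weights, no admissible filter satisfies (9).

Consider an orthogonal operator $U$ and vectors $\epsilon_i$ with $\sum_iw_i\|\epsilon_i\|^2=1$. Put $e_i(t)=q^tU^t\epsilon_i$ and
$$J=\sum_jw_j\Big\|\sum_{i,l}h_{ji}(l)\,e_i(-l)\Big\|^2.$$
The function $J$ is convex in $h$. It is linear and continuous in the covariance sequence $(\langle\epsilon_i,U^l\epsilon_j\rangle)$, and these sequences form a convex set that is compact in the product topology. Taking $U$ to be multiplication by $e^{\mathrm i\omega}$ on $\mathbb C\cong\mathbb R^2$ shows that $\max J\ge\max_\omega\|H(\omega)\|^2\ge1$ for every admissible $h$. By the minimax theorem, one choice of $U$ and the $\epsilon_i$ gives $J\ge1$ for all admissible $h$.

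For this choice, let $Z_j(t)$ be the closed span of the vectors $e_i(s)-e_i(s-1)$, over all $i$ and all $s\le t-\tau_i-d_{ij}$. Define a linear map $r_j(t)$ on the basis $b_1,\dots,b_N$ by
$$r_j(t)b_i=\operatorname{proj}_{Z_j(t)^\perp}e_i(s),\qquad s\le t-\tau_i-d_{ij}.$$
The right-hand side does not depend on $s$.

Since $UZ_j(t)=Z_j(t+1)$, we have $r_j(t)=q^tU^tr_j(0)$. If $(i,s)\preceq(j,t)$, then $Z_i(s)\subseteq Z_j(t)$, and hence $r_j(t)=\operatorname{proj}_{Z_j(t)^\perp}r_i(s)$. Thus (11) holds with $\Gamma_j=r_j(0)^*r_j(0)$.

As the $j$th row of $h$ ranges over its admissible values, the vector $\sum_{i,l}h_{ji}(l)e_i(-l)$ ranges over a dense subset of $r_j(0)a_j+Z_j(0)$. The rows can be chosen independently, so
$$\sum_jw_j\|r_j(0)a_j\|^2=\inf_hJ\ge1.$$
On the other hand, $\theta_j\|r_j(0)b_j\|\le\theta_j\|e_j(-\tau_j)\|=\|\epsilon_j\|$. Therefore $\sum_jw_jQ_j(k_j)\ge0$, and the $\Gamma_j$ are not all zero. After normalization, this contradicts (14) and proves (i).

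*Step 3: Construction of the costs.* After increasing $q$ if necessary, take a certificate at $q$ and represent it as in (11) on a separable space $\mathcal H$. Put $\xi=r_1(-D)$. For $t\ge0$, define the finite-dimensional space
$$V_j(t)=\sum_{s\ge0,\ (i,s)\preceq(j,t)}\operatorname{range}\big(\xi-r_i(s)\big).$$
These spaces increase along $\preceq$. By (11), the range of $r_j(t)$ is orthogonal to $V_j(t)$.

For $\sigma\ge1$, let $\iota_j(\sigma)=r_j(\sigma-1)-r_j(\sigma)$. Its range lies in $V_j(\sigma)$ and is orthogonal to $V_j(\sigma-1)$. Moreover,
$$\iota_j(\sigma)^*\iota_j(\sigma)=q^{2\sigma}G_j^2,\qquad G_j=\big((q^{-2}-1)\Gamma_j\big)^{1/2}.$$
Hence there is an isometry $E_j:\ell^2(\operatorname{range}G_j)\to\mathcal H$ that sends the sequence whose only nonzero entry is $q^\sigma G_j\zeta$, at position $\sigma$, to $\iota_j(\sigma)\zeta$. For every $\zeta\in\mathbb R^N$,
$$\xi\zeta=\big(\xi-r_j(0)\big)\zeta+E_j\big(q^\sigma G_j\zeta\big)_{\sigma\ge1}, \tag{15}$$
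and the first term lies in $V_j(0)$.

By (10c), Lemma 2 applies to the pair $(G_jx_j,G_jc_j)$ and gives a function $\varphi_j$. Define $f_j$ through (3) by
$$C_j(P_j)=\xi c_j-E_j\nabla\varphi_j\big(E_j^*(\xi x_j-P_j)\big).$$
This is a nonexpansive gradient map, and it is affine for a quadratic agent. By (4), the solution is $P_j^\star=\xi x_j$.

Let $P_j\in V_j(t)$. By (15), the argument of $\nabla\varphi_j$ has entries $q^\sigma G_jx_j$ for $\sigma>t$. By (13) and (15), all entries beyond $t+\tau_j$ then cancel in $C_j(P_j)$. We conclude that
$$P_j\in V_j(t)\quad\Longrightarrow\quad\nabla f_j(P_j)\in V_j(t+\tau_j). \tag{16}$$
By induction on time, a linear-span algorithm keeps the queries and output of agent $j$ at time $K$ in $V_j(K)$. Furthermore,
$$\operatorname{dist}\big(P_j^\star,V_j(K)\big)=\|r_j(K)x_j\|=q^K(x_j^T\Gamma_jx_j)^{1/2}. \tag{17}$$

It remains to check that some $x_j^T\Gamma_jx_j$ is positive. Otherwise, $Q_j(0)\ge0$ gives $\Gamma_jx_j=\Gamma_jc_j=0$, so $\Gamma_j$ annihilates the $j$th unit vector $x_j+g_j$. But (11) implies
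$$\Gamma_j\preceq q^{-2d_{ij}}\Gamma_i\qquad\text{for all }i,j. \tag{18}$$
All the $\Gamma_j$ thus have the same kernel, and so they all vanish. This contradicts (10b) and proves (ii).

*Step 4: The threshold is interior.* Suppose that certificates exist along a sequence $q\to1$. By (18), along a subsequence all the $\Gamma_j$ converge to one matrix $\Gamma\ne0$. In the limit, $Q_j(0)\ge0$ gives $c_j^T\Gamma c_j\le x_j^T\Gamma x_j$, and hence $x_j^T\Gamma g_j\ge\mu_jx_j^T\Gamma x_j$. However,
$$\sum_jx_j^T\Gamma g_j=\operatorname{tr}\big(\Pi\Gamma(I-\Pi)\big)=0.$$
It follows that $\Gamma x_j=\Gamma c_j=0$ for all $j$, so $\Gamma=0$, a contradiction. Thus $q^\star<1$. The proof of Corollary 1 exhibits a certificate that is valid for any link delays, so $q^\star>0$. □

If there were no certificate at some $q<q^\star$, Steps 1 and 2 would produce a linear-span algorithm that contradicts (ii). Certificates therefore exist at every $q<q^\star$, and $q^\star$ can be computed by bisection.

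We next remove the linear-span restriction for general agents.

**Theorem 3.** *Let Assumption 1 hold, let all agents be general, and let $0<q<q^\star$. There is a constant $\underline M>0$ with the following property. For every $K\ge0$ and $B\ge2$, there are a dimension $n$ and a distribution of costs on $\mathbb R^n$, with $\Delta\le1$, on which every randomized algorithm that makes at most $B$ queries per agent and step, each of norm at most $B$, satisfies*
$$\|P(K)-P^\star\|\ge\underline Mq^K$$
*with probability at least $1/2$.*

**Proof.** Take the instance of Step 3, scaled so that $\Delta=1/2$. Put $\bar K=K+\max_i\tau_i$, and restrict the costs to the finite-dimensional space
$$\mathcal H'=\operatorname{range}\xi+\sum_jV_j(\bar K).$$
This preserves the solution, and it preserves (16) for $t\le K$. We first make (16) insensitive to small errors in the query, and then hide $\mathcal H'$ by a random embedding.

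Fix $j$ and drop the index. For $\eta\in(0,1)$, put
$$F(y)=(1-\eta)\big(f(y)-\tfrac\mu2\|y\|^2\big)+\tfrac\eta2(L-\mu)\|y\|^2.$$
This function is $\eta(L-\mu)$-strongly convex, has an $(L-\mu)$-Lipschitz gradient, and satisfies (16).

Let $\Lambda_\sigma$ be the projector onto $V(\sigma)$ for $0\le\sigma\le\bar K$, and let $\Lambda_{\bar K+1}=I$. For $\varepsilon>0$, put $\varepsilon_\sigma=(2+2/\eta)^\sigma\varepsilon$ and define
$$F_s(y)=\min\big\{F(y-\zeta):\ \|\Lambda_\sigma\zeta\|\le\varepsilon_\sigma\text{ for }0\le\sigma\le s\big\}.$$
Each $F_s$ is an infimal convolution of $F$ with the indicator of a closed convex set. It is therefore convex with $(L-\mu)$-Lipschitz gradient, and $\nabla F_s(y)=\nabla F(y-\zeta)$ at the minimizer $\zeta$. Also, $F_s(y)$ depends only on $\Lambda_sy$. Write $\bar F=F_{\bar K+1}$. We claim that, for $t\le K$,
$$\|y-\Lambda_ty\|<\varepsilon\quad\Longrightarrow\quad\bar F(y)=F_{t+\tau}(y). \tag{19}$$

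To see this, put $s=t+\tau$. For $y'\in V(s)$, let $\chi(y')$ minimize $F(y'+\cdot)$ over $V(s)^\perp$. The map $\chi$ is $(1/\eta)$-Lipschitz, and it vanishes on $V(t)$ by (16). The minimizer defining $F_s(y)$ satisfies
$$\zeta=\Lambda_s\zeta+(y-\Lambda_sy)-\chi(\Lambda_sy-\Lambda_s\zeta).$$
The argument of $\chi$ is within $\varepsilon+\varepsilon_s$ of $\Lambda_ty$. Hence $\|\zeta\|\le(1+1/\eta)(\varepsilon+\varepsilon_s)\le\varepsilon_{s+1}$. So $\zeta$ also meets the constraints with $\sigma>s$, which proves (19).

Let $O:\mathcal H'\to\mathbb R^n$ be a uniformly random isometry. Give agent $j$ the cost
$$\tfrac{\mu_j}2\|P_j\|^2+\bar F_j(O^*P_j),$$
which has the required curvature bounds. At the point $(OP_j^\star)_j$, the new gradients differ from the images of the old ones by $O(\eta+\varepsilon_{\bar K+1})$. By strong convexity, the new solution is within $O(\eta+\varepsilon_{\bar K+1})$ of that point. Choose $\eta$, and then $\varepsilon$, so that this error is negligible compared with $q^K$. In particular, $\Delta\le1$.

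Consider an idealized run in which a query of agent $j$ at time $t$ is answered using $F_{j,t+\tau_j}$ in place of $\bar F_j$. The answer depends on $O$ only through its restriction to $V_j(t+\tau_j)$. By induction, everything that agent $j$ holds at time $t$ is a function of the random seed and the restriction of $O$ to $V_j(t)$.

Given these data, $O$ maps $V_j(t)^\perp$ by a uniformly random isometry into the orthogonal complement of $OV_j(t)$. Each query $P_j$ at time $t$ therefore satisfies
$$\mathbb E\|(I-\Lambda_{j,t})O^*P_j\|^2\le\frac{B^2\dim\mathcal H'}{n-\dim\mathcal H'}.$$
The same estimate applies to any output at time $K$ of norm at most $B$. A larger output already has error at least one.

For large $n$, Markov's inequality and a union bound show that all these norms are below $\varepsilon$ with probability at least $1/2$. On that event, (19) holds on a neighborhood of every query, so the true and idealized runs agree. By (17), each output of norm at most $B$ then has error at least
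$$q^K(x_j^T\Gamma_jx_j)^{1/2}-O(\eta+\varepsilon_{\bar K+1}).$$
The first term is a fixed positive multiple of $q^K$ for some $j$, which proves the theorem. □

**Remark 2.** Theorems 1–3 form a separation principle for the worst-case rate. Each nonlinear cost can be enclosed in its own predictor, and the rest of the design is a linear filtering problem. The scalar gains are chosen jointly in Step 1. For fixed gains and weights, (9) is convex in $h$. We do not bound the length of the filter.

**Remark 3.** The second family in Lemma 2 is a stationary, delayed counterpart of the functions of Drori and Taylor (2022). Its quadratic version is the classical chain of Nesterov (2004). Random embeddings and dead zones follow Woodworth and Srebro (2016). Here they are adapted to agents whose known subspaces need not have a common orthonormal basis.

## 6. Closed-form rates

We now consider computation delays alone. Define the effective curvature of agent $i$ by $m_i(q)=\mu_i-\frac12(L_i-\mu_i)(\bar c_i-1)$, that is,
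$$m_i(q)=\begin{cases}\mu_i-(L_i-\mu_i)\dfrac{(1-q^{\tau_i})^2}{q^{\tau_i}(2-q^{\tau_i})},&i\text{ general},\\[3mm] \mu_i-(L_i-\mu_i)\dfrac{(1-q^{\tau_i})^2}{4q^{\tau_i}},&i\text{ quadratic}.\end{cases}$$
It increases strictly from $-\infty$ to $\mu_i$ on $(0,1)$.

**Corollary 1.** *Suppose that all $d_{ij}=0$. Then $q^\star$ is the unique $q\in(0,1)$ for which*
$$\min_{\zeta\in\mathcal U,\ \|\zeta\|=1}\ \sum_im_i(q)\zeta_i^2=0. \tag{20}$$
*Every $q\in(q^\star,1)$ remains achievable if $P$ is further confined to a known nonempty closed convex set $\mathcal X\subseteq\mathcal U\otimes\mathcal H$, with $P(K)\in\mathcal X$ for all $K$. The queries may lie outside $\mathcal X$.*

**Proof.** Let $q_0$ solve (20), with minimizer $\zeta$. Then the vector $(m_i\zeta_i)_i$ is orthogonal to $\mathcal U$. The vector $\bar\zeta=\zeta+(m_i\zeta_i)_i$ therefore satisfies $x_i^T\bar\zeta=\zeta_i$ and $c_i^T\bar\zeta=\bar c_i\zeta_i$. For $|k|\le\bar k_i$, we have $1-k\bar c_i\ge\theta_i(\bar c_i-k)>0$. Hence a positive multiple of
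$$R_{ij}(l)=q_0^{|l|}\,\bar\zeta\bar\zeta^T$$
is a certificate at $q_0$, whatever the link delays. This gives $q^\star\ge q_0$.

Now let $q>q_0$ and $k_i=\bar k_i$. Keep the predictors (6), and replace (7) by a dispatch with quadratic surrogate costs:
$$P(K)=\arg\min_{P\in\mathcal X}\sum_i\Big[\frac{L_i+\mu_i-k_i(L_i-\mu_i)}4\|P_i\|^2-\frac{L_i-\mu_i}2\langle v_i(K-\tau_i),P_i\rangle\Big].$$
Put $\hat c_i=k_iP_i(K)+v_i(K-\tau_i)$ and $u_i(K)=P_i(K)-k_i\hat c_i$. The $i$th surrogate has gradient
$$\hat g_i=\tfrac12\big((L_i+\mu_i)P_i(K)-(L_i-\mu_i)\hat c_i\big).$$

Measure deviations from the constrained solution $P^\star$, with $u_i^\star=P_i^\star-k_iC_i(P_i^\star)$ and $v_i^\star=C_i(P_i^\star)-k_iP_i^\star$. The proof of Lemma 1 applies unchanged. The two optimality conditions give
$$\sum_i\langle\hat g_i-\nabla f_i(P_i^\star),\tilde P_i(K)\rangle\le0.$$
Apply (12) with $x=\tilde P_i(K)$ and $c=\hat c_i-C_i(P_i^\star)$, and use the weights $w_i=(L_i-\mu_i)/(4\theta_i(1-k_i^2))$. We obtain
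$$\sum_iw_i\big(\|\tilde u_i(K)\|^2-\theta_i^2\|\tilde v_i(K-\tau_i)\|^2\big)\le-\sum_im_i(q)\|\tilde P_i(K)\|^2.$$
Multiply by $q^{-2K}$ and sum over $K$. By Lemma 1, the partial sums on the left are bounded below. Since $\sum_im_i(q)\zeta_i^2$ is positive definite on $\mathcal U$, it follows that $\sum_Kq^{-2K}\|\tilde P(K)\|^2<\infty$.

For $\mathcal X=\mathcal U\otimes\mathcal H$, this is a linear-span algorithm. Theorem 2(ii) then gives $q^\star\le q_0$. □

For identical agents with unit delays, (20) gives $1-1/\sqrt\kappa$ in the general case and $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in the quadratic case. For heterogeneous general agents, the two main couplings behave differently.

For ED, $m_i$ vanishes at $q_i=(1-\sqrt{\mu_i/L_i})^{1/\tau_i}$, and $q^\star$ lies between the two largest of the $q_i$. The optimal time constant $1/\ln(1/q^\star)$ is thus at most $\max_i\tau_i\sqrt{L_i/\mu_i}$. Each delay is multiplied only by the conditioning of its own generator.

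For consensus optimization, (20) becomes
$$\sum_i\frac{L_i-\mu_i}{q^{\tau_i}(2-q^{\tau_i})}=\sum_iL_i.$$
As the $\mu_i$ tend to zero with the other data fixed, the optimal time constant is asymptotic to $\big(\sum_iL_i\tau_i^2\big/\sum_i\mu_i\big)^{1/2}$. It is governed by a smoothness-weighted mean square of the delays.

## 7. Conclusion

We have determined the optimal dimension-free convergence factor of distributed ED on every strongly connected digraph with known, constant computation and communication delays. It is the threshold of a finite semidefinite program. Local predictors joined by a linear filter achieve every larger factor while preserving the power balance. The lower bound covers linear-span algorithms and, for general costs, all randomized algorithms with bounded queries. Bounds on the filter length, unknown delays, and capacity constraints in the presence of link delays are not treated here.
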